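# A Gaussian Threshold for Cramér Learning without Non-Crossing Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributional reinforcement learning, the Cramér loss and the quantile regression (QR) loss have collinear gradients as long as the predicted quantiles do not cross. Since the Cramér loss ignores the order of its inputs, one may hope to drop the non-crossing constraint. We study this for linear heads and state-independent returns, where QR is convex and attains the optimum. First, we prove a sharp threshold on the tails of the features. With Gaussian features, every local minimum of the Cramér loss is global. Conversely, regular symmetric features with this property must have at least Gaussian moment growth in every direction, which excludes bounded features. Second, with features on a sphere, stochastic gradient descent from Gaussian weights keeps a constant error however large the number $N$ of heads is, while the error of QR is $O(N^{-2})$. Finally, a local minimum is never worse than the best single head, and this bound is tight.

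## 1 INTRODUCTION

Distributional reinforcement learning (DRL) estimates the law of the return rather than its expectation (Bellemare et al., 2017a). In QR-DQN (Dabney et al., 2018), $N$ output heads give the atoms of a staircase distribution. Each head is assigned a quantile level and trained with the QR loss. The outputs may then come in the wrong order, which has motivated non-crossing architectures (Zhou et al., 2020).

Lhéritier and Bondoux (2022) connected QR to the Cramér loss, whose sample gradients are unbiased (Bellemare et al., 2017b). They proved that the two losses define the same projection and have collinear gradients on ordered outputs. Their algorithm CR-DQN sorts the outputs inside the loss and performs well on Atari games. They argued that this makes non-crossing architectures unnecessary, and left open whether the resulting symmetries help or hinder optimization. In a forecasting application, Najafi et al. (2026) report that enforcing the order can send the gradient of one quantile level to different heads for different inputs.

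The closest theoretical work concerns particles fitted to a single distribution. Boufadène and Vialard (2023) exclude spurious local minima for the Coulomb discrepancy, which is the Cramér loss in dimension one. Chizat et al. (2026) and Rosenzweig et al. (2026) study convergence and critical points for Euclidean energy kernels. For the sliced Wasserstein loss, Vauthier et al. (2025) construct spurious critical points by symmetry, and arXiv:2612.44910 gives a smooth stable one that attracts no neighborhood. For two-layer networks, Safran and Shamir (2018) certify spurious minima at specific widths, and Mei et al. (2018) use a mean-field limit to predict a training failure for a specially designed activation. To our knowledge, for the Cramér loss with function approximation, neither a condition on the features that excludes spurious minima nor a proof of failure from random initialization is available.

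In this work, we show how far the equivalence with QR extends once heads may cross. Section 2 fixes the setting. Section 3 proves that Gaussian features create no spurious local minima. Section 4 proves a lower bound on the tails of symmetric features with this property, which the Gaussian attains with equality. Section 5 gives an example where randomly initialized training fails with arbitrarily many heads. Section 6 determines how bad a local minimum can be, and Section 7 discusses the scope of the results.

## 2 BACKGROUND

### 2.1 Linear heads

We consider one-step episodes, so bootstrapping plays no role. A state has an integrable feature vector $x\in\mathbb R^d$, and $\phi\equiv(1,x)$. The return $Y$ is integrable and independent of $x$, with law $\nu$ and CDF $F_\nu$. Adding an affine function of $x$ to $Y$ only translates the landscape, so this setting also covers linear models with independent noise.

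A *head* $u_i=(b_i,w_i)\in\mathbb R^{1+d}$ outputs $\theta_i(x)\equiv u_i\cdot\phi$. For $\mathbf u=(u_1,\dots,u_N)$, let $F_{\mathbf u,x}(z)\equiv\frac1N\sum_i\mathbb 1_{z\ge\theta_i(x)}$. The *Cramér loss* is
$$L(\mathbf u)\equiv\mathbb E_x\,\ell_2^2(F_{\mathbf u,x},F_\nu),\qquad \ell_2^2(F,F')\equiv\int(F-F')^2\,dz .$$
Put $A(z)\equiv\mathbb E|z-Y|$ and $K(u)\equiv\mathbb E|u\cdot\phi|$. Put also $c_\nu\equiv\frac12\mathbb E|Y-Y'|$, where $Y'$ is an independent copy of $Y$. The energy form of $\ell_2^2$ (Székely and Rizzo, 2013) gives
$$L(\mathbf u)=\frac1N\sum_i\mathbb E A(\theta_i)-\frac1{2N^2}\sum_{i,j}K(u_i-u_j)-c_\nu. \tag{1}$$

With sorted outputs $\theta_{(1)}\le\dots\le\theta_{(N)}$ and levels $\hat\tau_j\equiv\frac{2j-1}{2N}$, the same identity reads
$$\ell_2^2(F_{\mathbf u,x},F_\nu)=\frac1N\sum_j\big[A(\theta_{(j)})-(2\hat\tau_j-1)\theta_{(j)}\big]-c_\nu. \tag{2}$$
The $j$-th bracket is convex and is minimized exactly at the $\hat\tau_j$-quantiles of $\nu$. This recovers the projection of Lhéritier and Bondoux (2022), and shows that constant heads attain $L^\star\equiv\min L$. Their CDF is within $\frac1{2N}$ of $F_\nu$. Hence
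$$L^\star\le |I|/(4N^2)\quad\text{if $\nu$ is supported on an interval } I. \tag{3}$$

A local minimum is *spurious* if it is not global. We call the features *benign for $N$* if $L$ has no spurious local minimum for any $\nu$ with bounded density and compact support.

### 2.2 Learning from samples

Given a fresh sample $(x,Y)$, stochastic gradient descent (SGD) on $NL$ performs
$$u_i\leftarrow u_i-\alpha_ng_i,\qquad g_i\equiv\Big[\operatorname{sgn}(\theta_i-Y)-\frac1N\sum_j\operatorname{sgn}(\theta_i-\theta_j)\Big]\phi, \tag{4}$$
with $\operatorname{sgn}0=0$. QR replaces the average over $j$ by $2\hat\tau_i-1$. The two updates agree when $\theta_1<\dots<\theta_N$.

QR is SGD on a convex function whose minimizers are global minimizers of $L$, by (2). For bounded features and steps with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, it converges almost surely to such a minimizer from any starting point, by the standard argument of Robbins and Siegmund (1971). Equation (2) also shows that $L$ is convex on the convex set of non-crossing heads, which contains a global minimizer. All failures below are therefore due to crossing.

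## 3 GAUSSIAN FEATURES ARE BENIGN

**Theorem 1.** *If $x$ is a nondegenerate Gaussian vector and $\nu$ has no atoms, then for every $N$ every local minimum of $L$ is global.*

*Proof.* An invertible affine change of $x$ reparameterizes the heads linearly, so assume $x\sim\mathcal N(0,I)$. Let $\mathbf u$ minimize $L$ on an open ball $B$ around it.

**(Heat equation)** Let $\mathbf u^{m,t}$ have heads $(b_i+w_i\cdot m,\sqrt t\,w_i)$. The function $G(x)\equiv\ell_2^2(F_{\mathbf u,x},F_\nu)$ is Lipschitz, and
$$\Phi(m,t)\equiv L(\mathbf u^{m,t})=\mathbb E\,G(m+\sqrt t\,x)$$
solves $\partial_t\Phi=\frac12\Delta_m\Phi$. On a small cylinder $\{|m|\le\delta,\ 1-\delta\le t\le1\}$ we have $\mathbf u^{m,t}\in B$, so $\Phi$ attains its minimum over the cylinder at $(0,1)$. A solution of the heat equation that attains its minimum at the center of the top face is constant on the cylinder (the strong maximum principle; Evans, 2010, §2.3.3). Thus $\mathbf u^{m,1}$ is also a local minimum for every $|m|\le\delta$.

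**(First-order conditions)** Let $\rho_i(x)$ be the rank of $\theta_i(x)$, with ties broken by index, and put
$$\psi_i(x)\equiv F_\nu(\theta_i(x))-\hat\tau_{\rho_i(x)}.$$
Add $s$ to the $i$-th bias of $\mathbf u^{m,1}$. In (1), $A$ is continuously differentiable with $A'=2F_\nu-1$, and each absolute value lies above its supporting lines. Hence $L$ changes by at most
$$\frac{2s}N\,\mathbb E\psi_i(m+x)+o(s).$$
Both signs of $s$ are allowed, so $\mathbb E\psi_i(m+x)=0$ for $|m|\le\delta$.

The derivatives of this expression at $m=0$ are the Hermite coefficients of the bounded function $\psi_i$. They all vanish, so $\psi_i=0$ almost everywhere. For almost every $x$, every bracket in (2) is therefore minimal. ∎

## 4 A MATCHING LOWER BOUND ON THE FEATURE TAILS

Call the features *regular* if $x$ and $-x$ have the same law, all moments are finite, and $w\cdot x$ has a density $f_w$ for each $w\ne0$, with
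$$\Lambda\equiv\sup_{w\ne0}\ \|f_w\|_\infty\,\mathbb E|w\cdot x|<\infty .$$
For even $p$, put $Q_p\equiv\min\{\mathbb E(w\cdot x)^p:\mathbb E|w\cdot x|=1\}$. In particular, $Q_0=1$.

A compact set $\Omega$ is a *trap* of a continuous function $H$ if
$$\min_{\partial\Omega}H>\min_\Omega H>H(v)\quad\text{for some point }v .$$
A trap contains a spurious local minimum. It remains a trap under perturbations of $H$ that are uniformly small on $\Omega\cup\{v\}$.

We first treat an auxiliary problem. It resembles the criteria used in blind equalization, where the distinction between sub- and super-Gaussian laws is classical (Benveniste et al., 1980).

**Lemma 1.** *Let the features be regular, let $p\ge2$ be even, and put $h(t)\equiv t^p/p-t$. If $(p-1)Q_{p-2}>2\Lambda Q_p$, then $\Psi(u)\equiv\mathbb E\,h(|u\cdot\phi|)$ has a trap.*

*Proof.* Write $z=w\cdot x$ with $w\neq0$. By symmetry,
$$\mathbb E(b+z)^p\ge\mathbb Ez^p+\tbinom p2b^2\,\mathbb Ez^{p-2},\qquad \mathbb E|b+z|=\mathbb E\max(|b|,|z|)\le\mathbb E|z|+\|f_w\|_\infty b^2 .$$
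Therefore
$$\Psi(b,w)\ge\Psi(0,w)+b^2B(w),\qquad B(w)\equiv\frac{p-1}2\,\mathbb Ez^{p-2}-\frac\Lambda{\mathbb E|z|}. \tag{5}$$

The minimizers of $\Psi(0,\cdot)$ form a compact set $W$. They are the points $tw$ with $\mathbb E|w\cdot x|=1$, $\mathbb E(w\cdot x)^p=Q_p$ and $t^{p-1}Q_p=1$. At such a point,
$$B(tw)\ge\frac1t\Big(\frac{(p-1)Q_{p-2}}{2Q_p}-\Lambda\Big)>0 .$$

Choose a compact neighborhood $W'$ of $W$ that excludes $0$ and on which $B>0$. Put $\Omega\equiv[-1,1]\times W'$. By (5), the minimum of $\Psi$ over $\Omega$ is attained only on $\{0\}\times W$, which lies in the interior. This minimum exceeds $\Psi(1,0)=h(1)$, because $h$ is minimal only at $1$ and $w\cdot x$ has a density. ∎

**Theorem 2.** *If regular features are benign for some $N\ge2$, then for every $w$ and every even $p\ge2$,*
$$\mathbb E(w\cdot x)^p\ \ge\ (p-1)!!\,\left(\frac{\mathbb E|w\cdot x|}{\sqrt{2\Lambda}}\right)^{p}. \tag{6}$$
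*Centered nondegenerate Gaussian features are benign for every $N$ and attain equality for all $w$ and $p$.*

*Proof.* For Gaussian features, $\Lambda=1/\pi$ and the ratio in (6) is the standard deviation of $w\cdot x$. Together with Theorem 1, this gives the last statement.

Inequality (6) follows by induction if $Q_p\ge(p-1)Q_{p-2}/(2\Lambda)$ for all even $p$. Suppose this fails for some $p$, and let $\Omega$ be the trap of Lemma 1. We turn it into a trap of $L$.

**(Two heads)** For $0<\epsilon<\frac12$, let $\nu_\epsilon$ be the symmetric, compactly supported law with
$$2F_{\nu_\epsilon}(t)-1=\min\{1,\tfrac12+\epsilon h'(t)\}\qquad(t>0).$$
Write the two heads as $m\pm u$. By (1),
$$L(m,u)=\tfrac12\mathbb E\big[A(u\cdot\phi+m\cdot\phi)+A(u\cdot\phi-m\cdot\phi)\big]-\tfrac12K(u)-c_{\nu_\epsilon}.$$
In particular, $L(0,u)$ is a constant plus $\epsilon\,\mathbb Eh_\epsilon(|u\cdot\phi|)$, where $h_\epsilon(t)\equiv\int_0^t\min\{h',\frac1{2\epsilon}\}$.

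As $\epsilon\downarrow0$, this expectation increases to $\Psi(u)$, locally uniformly by Dini's theorem. Fix $\epsilon$ so that $\Omega$ is a trap of $L(0,\cdot)$. Convexity of $A$ gives $L(m,u)\ge L(0,u)$. Also, $A(z)\ge|z|$ gives $L(m,u)\ge K(m)-\frac12K(u)-c_{\nu_\epsilon}$. Since $K$ is a norm, the product of a large ball in $m$ with $\Omega$ is a trap of $L$.

**(More heads)** For $N>2$, take $\nu=\frac2N\nu_\epsilon+(1-\frac2N)\delta_M$ and write $u_i=(M,0)+v_i$ for $i\ge3$. Then $F_{\mathbf u,x}(z)-F_\nu(z)=\Delta_1(z)+\Delta_2(z-M)$, where
$$\Delta_1\equiv\tfrac2N\big(F_{(u_1,u_2),x}-F_{\nu_\epsilon}\big),\qquad\Delta_2\equiv\big(1-\tfrac2N\big)\big(F_{\mathbf v,x}-F_{\delta_0}\big).$$
For $(u_1,u_2,\mathbf v)$ in a compact set, both functions are bounded by $1$ and vanish for $|z|>C(1+|x|)$. The expected cross term in $L$ thus tends to $0$ uniformly as $M\to\infty$.

The limit of $L$ is $(2/N)^2$ times the two-head loss, plus a continuous function of $\mathbf v$ that vanishes at $0$ and is positive elsewhere. So the product of the two-head trap with the unit ball in $\mathbf v$ is a trap for large $M$.

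**(Bounded density)** Adding independent uniform noise on $[-\eta,\eta]$ to $Y$ changes (1) by at most $2\eta$. The trap survives for small $\eta$, so the features are not benign. ∎

**Corollary 1.** *Let the features be regular. Suppose that, for some $w\ne0$, $\mathbb E\exp(t(w\cdot x)^2)<\infty$ for all $t$. Then the features are not benign for any $N\ge2$.*

*Proof.* By (6), the exponential series would dominate that of a nondegenerate Gaussian, which diverges for large $t$. ∎

**Remark 1.** One bounded direction suffices. In particular, conditioning a centered Gaussian on a centered ball of any radius destroys the conclusion of Theorem 1.

## 5 FAILURE FROM RANDOM INITIALIZATION

The traps of Section 4 depend on $N$ and could be shallow or rarely visited. We now give one problem on which training fails for all large $N$. Throughout this section, $x$ is uniform on the unit sphere of $\mathbb R^d$ with $d\ge4$, and $\nu$ has bounded density and compact support. Constants $C$ do not depend on $N$ or on the step sizes.

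### 5.1 Spherical shells

We describe the heads by their distribution and use a radial reduction, as in Mei et al. (2018). Stability of spherical shells is a familiar question for aggregation equations (Balagué et al., 2013).

For an integrable law $\mu$ on heads, let $F_{\mu,x}$ be the CDF of $u\cdot\phi$ under $\mu$, and define $L(\mu)$ as before. Put $\kappa(u)\equiv\mathbb E[\operatorname{sgn}(u\cdot\phi)\phi]$ and
$$\begin{aligned}D(\mu,\mu')&\equiv\mathbb E_x\,\ell_2^2(F_{\mu,x},F_{\mu',x}),\\ V_\mu(u)&\equiv\mathbb EA(u\cdot\phi)-\textstyle\int K(u-u')\,d\mu(u'),\\ \Gamma_\mu(u)&\equiv\mathbb E[A'(u\cdot\phi)\phi]-\textstyle\int\kappa(u-u')\,d\mu(u').\end{aligned}$$
Both $V_\mu$ and $\Gamma_\mu$ are bounded, and $\Gamma_\mu=\nabla V_\mu$ when $\mu$ has no atoms. If $\mu_n$ is the empirical law of the heads at step $n$, the conditional mean of $g_i$ in (4) is $\Gamma_{\mu_n}(u_i)$.

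Expanding the quadratic form (1) gives
$$L(\mu')=L(\mu)+\textstyle\int V_\mu\,d(\mu'-\mu)+D(\mu',\mu). \tag{7}$$
Moreover, $A'$ is Lipschitz and $\kappa$ is an odd subgradient of the convex function $K$. Hence, for $U\sim\mu$ and any bounded random displacement $H$,
$$L(\operatorname{law}(U+H))\le L(\mu)+\mathbb E[\Gamma_\mu(U)\cdot H]+C\,\mathbb E|H|^2. \tag{8}$$

Call $\mu$ *radial* if it is the law of $(0,R\omega)$, where $\omega$ is uniform on the sphere and $R>0$ is independent of $\omega$. In every state it predicts the law of $Z\equiv R\xi$. Here $\xi$ is a coordinate of $\omega$, with density $c(1-z^2)_+^{k-1}$ and $k\equiv\frac{d-1}2>1$. Note that $c/k=\mathbb E|\xi|\le1$. Define
$$a_j(r)\equiv\mathbb E(1-Y^2/r^2)_+^j,\qquad \bar a_j\equiv\mathbb E(1-\xi^2)^j,\qquad J_j(r)\equiv a_j(r)-\mathbb E(1-Z^2/r^2)_+^j .$$

For radial $\mu$ we have $V_\mu(b,w)=v(b,|w|)$, where
$$v(b,r)=\mathbb E|b+r\xi'-Y|-\mathbb E|b+r\xi'-Z|$$
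and $\xi'$ is an independent copy of $\xi$. The function $\mathbb E|\beta+r\xi'|$ has $r$-derivative $\frac ck(1-\beta^2/r^2)_+^k$ and second $\beta$-derivative $\frac{2c}r(1-\beta^2/r^2)_+^{k-1}$. Thus $v$ is $C^2$ for $r>0$, and at $b=0$,
$$v_r=\tfrac ckJ_k,\qquad v_{bb}=\tfrac{2c}rJ_{k-1},\qquad v_{rr}=\tfrac{2c}r(J_{k-1}-J_k). \tag{9}$$
Also, $v_b(0,r)=0$ whenever $F_\nu(z)+F_\nu(-z)=1$ on $[-r,r]$.

Call $r_\star$ a *stable radius* if this symmetry holds on a neighborhood of $[-r_\star,r_\star]$ and
$$a_k(r_\star)=\bar a_k,\qquad a_{k-1}(r_\star)>\bar a_{k-1}. \tag{10}$$
Let $\mu_\star$ be the radial law with $R\equiv r_\star$, and let $\Sigma$ be its support. We use three definitions.

- A law $\mu$ is *$\delta$-close* if $L(\mu)\le L(\mu_\star)+\delta$ and $\int\min\{1,\operatorname{dist}(u,\Sigma)\}\,d\mu\le\delta$.
- A *$\delta$-run* is a run of (4) with $N\ge\delta^{-2}$ heads and deterministic steps $\alpha_n\ge0$ satisfying $\sum\alpha_n=\infty$ and $\sum\alpha_n^2\le\delta^2$. Initially, the vectors $(0,w_i)$ are i.i.d. with a radial law $\bar\mu_0$, and the biases satisfy $\mathbb Eb_i^2\le\delta^2$.
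- The *mean-field recursion* is $U_{n+1}=U_n-\alpha_n\Gamma_{\bar\mu_n}(U_n)$, where $\bar\mu_n$ is the law of $U_n$. We say that $\bar\mu_0$ is *attracted* if there are constants $\bar\alpha,C>0$ and a function $T$ such that the following holds whenever $\alpha_n\le\bar\alpha$ and $\sum\alpha_n=\infty$. Every $\bar\mu_n$ is radial with $\mathbb E[R_n+R_n^{-2}]\le C$, and for each $\delta>0$ some $\bar\mu_n$ with $\sum_{m<n}\alpha_m\le T(\delta)$ is $\delta$-close.

**Lemma 2.** *Let $r_\star$ be a stable radius.*

1. *For every neighborhood of $\Sigma$ and all large $N$, $L$ has a local minimum with all heads in that neighborhood.*
2. *If $\bar\mu_0$ is attracted, then for every $\varepsilon>0$ there is $\delta>0$ such that every $\delta$-run satisfies $\limsup_nD(\mu_n,\mu_\star)\le\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* See Appendix A. ∎

### 5.2 A blurred coin

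In this subsection, $Y$ is uniform on $[-1,-0.99]\cup[0.99,1]$. The next lemma uses the sign-change argument of Karlin and Novikoff (1963).

**Lemma 3.** *For every law of $R>0$, $J_k(r)=0$ implies $J_{k-1}(r)>0$. Consequently, $J_k$ has at most one zero, and changes sign there from negative to positive.*

*Proof.* Let $q$ be the density of $|Y|$ minus that of $|Z|$. The latter is nonincreasing, and is positive near $0$. Since $\int q=0$, there is $z_0\in[0.99,1)$ such that $q\ge0$ on $(z_0,1)$ and $q\le0$ outside $[z_0,1]$. Moreover, $q<0$ near $0$.

Put $s(z)\equiv(1-z^2/r^2)_+^k$ and suppose $J_k(r)=\int sq=0$. This forces $r>z_0$, so $s(z_0)>s(1)$. Let $l$ be the affine function that agrees with the strictly concave function $t^{1-1/k}$ at $s(z_0)$ and $s(1)$.

Then $s^{1-1/k}-l(s)$ is negative on $(0,z_0)$, nonnegative on $(z_0,1)$ and nonpositive beyond $1$. Since $\int l(s)q=0$,
$$J_{k-1}(r)=\int\big(s^{1-1/k}-l(s)\big)\,q>0 .$$
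Finally, $J_k'=\frac{2k}r(J_{k-1}-J_k)$ is positive at every zero of $J_k$. ∎

The function $a_k$ increases strictly from $0$ to $1$ on $[0.99,\infty)$. So $a_k(r)=\bar a_k$ has a unique solution $r_\star$. Lemma 3 with $R\equiv r_\star$ shows that it is a stable radius.

**Lemma 4.** *Every radial law with $\mathbb E[R_0+R_0^{-2}]<\infty$ is attracted.*

*Proof.* **(Dissipation)** By (9), the recursion keeps the bias zero and reads $R_{n+1}=R_n-\alpha_n\frac ckJ_k(R_n)$, where $J_k$ is computed from $\bar\mu_n$. We have $|J_k|\le1$, and $J_k\le0$ on $(0,0.99]$. For $\bar\alpha\le0.4$ it follows that $R_n\ge\min\{R_0,\frac12\}$. The laws therefore stay radial, with $\mathbb ER_n^{-2}\le C_0$.

Put $I(\mu)\equiv\mathbb EJ_k(R)^2$. For small $\bar\alpha$, (8) gives
$$L(\bar\mu_n)\le L(\bar\mu_0),\qquad\sum_n\alpha_nI(\bar\mu_n)\le C_1. \tag{11}$$

**(Compactness)** Consider any sequence of radial laws with $L\le L(\bar\mu_0)$, $\mathbb ER^{-2}\le C_0$ and $I\to0$. For $z>1$,
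$$L\ge(z-1)\Pr(R>2z)^2\Pr(\xi>\tfrac12)^2,$$
so the radii are tight in $(0,\infty)$. Along a weakly convergent subsequence, the limit of $Z$ has no atoms. Its CDFs therefore converge uniformly, and so do the functions $J_k$, by integration by parts.

The limit satisfies $\mathbb EJ_k(R)^2=0$. By Lemma 3, its radius is constant, and hence equals $r_\star$. Along the whole sequence, then, $R\to r_\star$ in probability and $J_k$ converges uniformly to the function associated with $\mu_\star$.

**(First moment)** That limit function is positive at $r_\star+1$. So there is $\iota>0$, independent of the steps, such that $I(\bar\mu_n)\le\iota$ implies $J_k(r_\star+1)>0$. By Lemma 3, no radius above $r_\star+1$ increases at such a step. By (11), the other steps have total length at most $C_1/\iota$. Thus
$$R_n\le\max\{R_0,r_\star+2\}+C_1/\iota,$$
and $\mathbb ER_n\le C_2$.

**(Conclusion)** If a sequence as in the compactness step also has $\mathbb ER\le C_2$, its CDFs stay at bounded $\ell_1$ distance from their uniform limit. Hence $D(\mu,\mu_\star)\to0$, and $L(\mu)\to L(\mu_\star)$ by (7).

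For each $\delta$, there is therefore $\iota_\delta>0$ such that $I(\bar\mu_n)\le\iota_\delta$ implies that $\bar\mu_n$ is $\delta$-close. By (11), we may take $T(\delta)=C_1/\iota_\delta$. ∎

**Theorem 3.** *Let $d\ge4$, let $Y$ be the blurred coin, and draw the initial weights from $\mathcal N(0,\sigma^2I)$ with any $\sigma>0$. For every $\varepsilon>0$ there is $\delta=\delta(d,\sigma,\varepsilon)>0$ such that every $\delta$-run satisfies*
$$\Pr\Big(\liminf_{n\to\infty}L(\mu_n)\ge\tfrac1{20}\Big)\ge1-\varepsilon .$$
*With the same initialization and steps, QR converges almost surely to heads with $L=L^\star\le\frac1{2N^2}$.*

*Proof.* The statement about QR follows from Section 2.2 and (3).

For $\mu_\star$, the function $H(z)\equiv\Pr(|Z|\le z)$ is concave with $H(0)=0$. Put $y\equiv H(1)>0$. Then $H(z)\ge yz$ for $z\le1$ and $H(z)\le yz$ for $z\ge1$. The squared Cramér distance from $Z$ to a fair $\pm1$ coin is therefore
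$$\frac12\int_0^1H^2+\frac12\int_1^\infty(1-H)^2\ \ge\ \frac16\Big(\frac1y+3y-3\Big)\ \ge\ \frac{2\sqrt3-3}6 .$$
The squared distance from $Y$ to that coin is $1/600$. The triangle inequality gives $\sqrt{L(\mu_\star)}>0.237$.

Gaussian weights satisfy the assumption of Lemma 4. Apply Lemma 2, assuming without loss of generality that $\varepsilon\le10^{-4}$. With probability at least $1-\varepsilon$,
$$\liminf_n\sqrt{L(\mu_n)}\ge0.237-0.01>\sqrt{1/20}.\qquad∎$$

## 6 THE WORST LOCAL MINIMUM

Let $L_1$ be the infimum of the Cramér loss with a single head, that is, with a Dirac prediction in each state. For $M\ge3$, let $\nu_M$ be the mixture that gives weight $\frac{15}{16}$ to the blurred coin and weight $\frac1{32}$ to each of the uniform laws on $[-M-1,-M]$ and $[3,4]$.

**Theorem 4.**

1. *For any features and any integrable return, even a state-dependent one, every local minimum satisfies $L\le L_1$.*
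2. *Let $x$ be uniform on the unit sphere of $\mathbb R^5$. There is $N_0$ such that, for all $N\ge N_0$ and $M\ge3$, the loss for $\nu_M$ has a local minimum $\mathbf u$ with all outputs in $(-3,3)$. Moreover,*
$$L(\mathbf u)\ge\frac{M-3}{1024},\qquad L_1\le\frac M{1024}+1,\qquad L^\star\le\frac{M+5}{4N^2}.$$
*In particular, the bound in part 1 cannot be improved by any constant factor.*
3. *In the same example, draw the initial weights uniformly from the unit sphere. For every $M$ and $\varepsilon$, there is $\delta$ such that every $\delta$-run has $\liminf_nL(\mu_n)\ge\frac{M-3}{1024}$ with probability at least $1-\varepsilon$.*

*Proof.* **(Upper bound)** Formula (1) remains valid for state-dependent returns, with $A$ conditional on $x$ and $c_\nu$ averaged over $x$. Fix a head $u_0$ and consider the heads $u_0+t(u_i-u_0)$ for $t\ge0$. The first term of (1) is convex in $t$ and the second is linear. A local minimum at $t=1$ is therefore no larger than the value at $t=0$, which is the loss of the single head $u_0$.

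**(Stable radius)** For $d=5$ we have $k=2$, $\bar a_1=\frac45$ and $\bar a_2=\frac{24}{35}$. The required symmetry of the CDF holds on $[-3,3]$. Let $Y_0$ be the blurred coin. For $1\le r\le3$,
$$a_j(r)=\tfrac{15}{16}\,\mathbb EX^j,\qquad X\equiv1-Y_0^2/r^2 .$$
Since $a_2(1)<\bar a_2$ and $a_2(2.7)>0.69>\bar a_2$, there is $r_\star\in(1,2.7)$ with $a_2(r_\star)=\bar a_2$. The range of $X$ has length below $0.02$, so $\operatorname{Var}X\le10^{-4}$. Hence
$$a_1(r_\star)^2\ge\tfrac{15}{16}\cdot\tfrac{24}{35}-10^{-4}>\tfrac{16}{25},$$
which proves (10).

**(Local minimum)** For $M=3$ and large $N$, Lemma 2 gives a local minimum with $|b_i|+|w_i|<3$ for all $i$. On this open set, changing $M$ only adds a constant to (1). The same point is thus a local minimum for every $M$.

Its CDF differs from the true one by $\frac1{32}$ on $(-M,-3)$, which gives the first bound. The head $u=0$ gives the second, and (3) gives the third.

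**(Training)** The mean-field radius is deterministic, with $r_0=1$ and
$$r_{n+1}=r_n-\alpha_n\tfrac ck\big(a_2(r_n)-\bar a_2\big).$$
On $[1,3]$, $a_2$ is Lipschitz and strictly increasing. For small steps, $r_n$ increases toward $r_\star$ without overshooting, at a speed bounded below outside any neighborhood of $r_\star$. The initial law is therefore attracted. Since $L(\mu_\star)\ge(M-2.7)/1024$, Lemma 2 proves part 3. ∎

**Remark 2.** The mean of $\nu_M$ is $-(M-3)/32$, while the local minimum predicts a mean above $-3$. If a second action has a known sure reward of $-4$, the greedy policy rejects it and loses $(M-3)/32-4$ per episode. This loss is unbounded in $M$.

## 7 DISCUSSION

For linear heads and state-independent returns, the equivalence between Cramér and QR learning survives crossing for Gaussian features, in the sense that all local minima are optimal. Among regular symmetric features, no lighter tail suffices. For normalized features, adding heads does not repair the failure, and the result can be essentially as poor as a point prediction. In all our examples, either the QR loss or a non-crossing constraint removes the problem.

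These results concern fixed features, so they do not contradict the Atari results of Lhéritier and Bondoux (2022), where the features are learned. The training results concern plain SGD with small steps and small initial biases. They do not cover Adam, and we have not estimated $\delta$ or $N_0$. Condition (6) is necessary and is attained, but we do not claim that it is sufficient. A full description of the benign feature laws, including asymmetric ones, remains open.

## References

- Balagué, D., Carrillo, J. A., Laurent, T., and Raoul, G. (2013). Nonlocal interactions by repulsive–attractive potentials: radial ins/stability. *Physica D*, 260.
- Bellemare, M. G., Dabney, W., and Munos, R. (2017a). A distributional perspective on reinforcement learning. *ICML*.
- Bellemare, M. G., et al. (2017b). The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.
- Benveniste, A., Goursat, M., and Ruget, G. (1980). Robust identification of a nonminimum phase system. *IEEE Trans. Automatic Control*, 25.
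- Boufadène, S. and Vialard, F.-X. (2023). On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800.
- Chizat, L., Colombo, M., Colombo, R., and Fernández-Real, X. (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
- Dabney, W., Rowland, M., Bellemare, M. G., and Munos, R. (2018). Distributional reinforcement learning with quantile regression. *AAAI*.
- Evans, L. C. (2010). *Partial Differential Equations*, 2nd edition. AMS.
- Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.*, 13.
- Lhéritier, A. and Bondoux, N. (2022). A Cramér distance perspective on quantile regression based distributional reinforcement learning. *AISTATS*. arXiv:2110.00535.
- Mei, S., Montanari, A., and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. *PNAS*, 115.
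- Najafi, H., Lagerwall, G., Obeysekera, J., and Liu, J. (2026). Multi-quantile regression for extreme precipitation downscaling. arXiv:2605.12762.
- Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.
- Rosenzweig, M., Slepčev, D., and Wang, L. (2026). Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182.
- Safran, I. and Shamir, O. (2018). Spurious local minima are common in two-layer ReLU neural networks. *ICML*.
- *Smooth and stable spurious critical points of the sliced-Wasserstein loss.* arXiv:2612.44910.
- Székely, G. J. and Rizzo, M. L. (2013). Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference*, 143.
- Sznitman, A.-S. (1991). Topics in propagation of chaos. *Lecture Notes in Mathematics*, 1464.
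- Vauthier, C., Korba, A., and Mérigot, Q. (2025). Towards understanding gradient dynamics of the sliced-Wasserstein distance via critical point analysis. *ICML*.
- Zhou, F., Wang, J., and Feng, X. (2020). Non-crossing quantile regression for distributional reinforcement learning. *NeurIPS*.

## A ADDITIONAL PROOFS

*Proof of Lemma 2.* Write $V\equiv V_{\mu_\star}$, and let $V_\star$ be its constant value on $\Sigma$. By (7),
$$D(\mu,\mu_\star)=L(\mu)-L(\mu_\star)-\textstyle\int(V-V_\star)\,d\mu. \tag{12}$$

**(Three estimates)** The CDF $F_\star$ predicted by $\mu_\star$ is Lipschitz. By monotonicity, a gap between another CDF $F$ and $F_\star$ closes at most linearly on one side. Hence $\|F-F_\star\|_\infty^3\le C\ell_2^2(F,F_\star)$. Since $\int\operatorname{sgn}(z-\cdot)\,dF=F(z)+F(z-)-1$, Jensen's inequality gives
$$\sup_u|\Gamma_\mu(u)-\nabla V(u)|\le C\,D(\mu,\mu_\star)^{1/3}. \tag{13}$$

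For a unit vector $u=(b,w)$, we have $\Pr(|u\cdot\phi|\le t)\le Ct$. Indeed, $u\cdot\phi$ has density at most $3c$ if $|w|\ge\frac13$, and otherwise $|u\cdot\phi|\ge\frac12$. For arbitrary $u$ and $u'$, the signs of $u\cdot\phi$ and $u'\cdot\phi$ can differ only if $|u\cdot\phi|\le\sqrt2|u-u'|$. Therefore
$$|\kappa(u)-\kappa(u')|\le C|u-u'|/|u|\qquad(u\neq0). \tag{14}$$

Finally, the empirical law $\hat\mu$ of $N$ independent draws from a radial law $\mu$ satisfies
$$\mathbb ED(\hat\mu,\mu)=\tfrac1N\textstyle\int F_Z(1-F_Z)\le\mathbb E|Z|/N. \tag{15}$$

**(Inward drift)** Put $e(u)\equiv\operatorname{dist}(u,\Sigma)^2=b^2+(|w|-r_\star)^2$. By (9) and (10), $(0,r_\star)$ is a critical point of $v$ with Hessian $\lambda I$ for some $\lambda>0$. So, for any sufficiently small $\eta<r_\star/4$,
$$V\ge V_\star\quad\text{and}\quad\nabla e\cdot\nabla V\ge\lambda e\qquad\text{on }\mathcal U\equiv\{e\le4\eta^2\}.$$
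Since $|\nabla e|=2\sqrt e$, (13) provides $\varepsilon_0>0$ such that
$$D(\mu,\mu_\star)\le\varepsilon_0\ \text{ and }\ \eta^2\le e(u)\le4\eta^2\quad\Longrightarrow\quad\nabla e(u)\cdot\Gamma_\mu(u)>0. \tag{16}$$

**(Local minima)** Minimize $L$ over the compact set $\mathcal U^N$. By (12) and (15), some configuration on $\Sigma$ has loss at most $L(\mu_\star)+r_\star/N$. By (12) again, the minimizer has $D\le r_\star/N$, which is at most $\varepsilon_0$ for large $N$.

If one of its heads lay on $\partial\mathcal U$, a small move along $-\nabla e$ would stay in $\mathcal U$ and decrease $L$, by (8) and (16). The minimizer is therefore interior, which proves part 1.

**(Staying near the shell)** Let $\varepsilon\le\varepsilon_0$. We show that, for small $\delta_1$, SGD started from a $\delta_1$-close configuration with $\sum\alpha_n^2\le\delta_1$ keeps $D(\mu_n,\mu_\star)\le\varepsilon$ forever with probability at least $1-\varepsilon/2$. Let $\tau$ be the first time this inequality fails.

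Choose a smooth nondecreasing $\chi_0$ that equals $0$ up to $\eta^2$ and $1$ from $4\eta^2$ on. The function $\chi\equiv\chi_0\circ e$ has bounded Hessian. Put $S_n\equiv\int\chi\,d\mu_n$, so that $S_0\le C\delta_1$. By (16),
$$\mathbb E[S_{n+1}\mid\text{past}]\le S_n+C\alpha_n^2\qquad\text{for }n<\tau .$$
Thus $S_{n\wedge\tau}+C\sum_{m\ge n}\alpha_m^2$ is a nonnegative supermartingale. Its maximal inequality gives $\sup_nS_{n\wedge\tau}\le\sqrt{\delta_1}$, except with probability $C\sqrt{\delta_1}$.

By (8), $L(\mu_n)\le L(\mu_0)+\mathcal M_n+C\delta_1$, where $\mathcal M_n$ is a martingale that starts at $0$ and has increments bounded by $C\alpha_n$. Doob's inequality gives $\sup_n|\mathcal M_n|\le\delta_1^{1/4}$, except with probability $C\sqrt{\delta_1}$.

Since $V-V_\star\ge-2\|V\|_\infty\chi$, outside these two events (12) yields $D(\mu_n,\mu_\star)\le C\delta_1^{1/4}$ for all finite $n\le\tau$. For small $\delta_1$, this forces $\tau=\infty$.

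**(Reaching the shell)** Consider a $\delta$-run with $\delta\le\min\{1,\bar\alpha,\sqrt{\delta_1}\}$. Put $T\equiv T(\delta_1/2)$, and choose a deterministic $n_0$ such that $\bar\mu_{n_0}$ is $\delta_1/2$-close and $\sum_{n<n_0}\alpha_n\le T$.

We use the coupling of Sznitman (1991). Let $\bar u_i^n$ follow the mean-field recursion from $(0,w_i)$. These processes are i.i.d. Put
$$\Delta_i^n\equiv|u_i^n-\bar u_i^n|,\qquad E_n\equiv\frac1N\sum_i\mathbb E\Delta_i^n .$$
The initial bias and the accumulated martingale noise of each head have $L^2$ norm at most $C\delta$. At any step, (14) bounds the difference of the two drifts by
$$C\Delta_i+\frac CN\sum_{j\ne i}\frac{\Delta_i+\Delta_j}{|\bar u_i-\bar u_j|}+\Big|\frac1N\sum_j\kappa(\bar u_i-\bar u_j)-\int\kappa(\bar u_i-u)\,d\bar\mu_n(u)\Big| .$$

By independence, the last term has mean at most $C/\sqrt N$. The average over $i$ of the middle term is $\frac{2C}N\sum_i\Delta_iW_i$, where
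$$W_i\equiv\frac1N\sum_{j\ne i}|\bar u_i-\bar u_j|^{-1}.$$
Writing $\bar u_j=(0,R_j\omega_j)$, we have $|\bar u_i-\bar u_j|\ge R_j|\omega_i-\omega_j|/2$. Moreover, $\mathbb E|\omega_i-\omega_j|^{-2}<\infty$ because $d\ge4$. Given $\bar u_i$, the summands of $W_i$ are thus independent with bounded second moments. It follows that $W_i\le C+\zeta_i$ with $\mathbb E\zeta_i^2\le C/N$.

Up to step $n_0$ we have $\Delta_i\le|b_i|+CT$. The Cauchy–Schwarz inequality then gives $\mathbb E[\Delta_iW_i]\le C\,\mathbb E\Delta_i+C_T\delta$, where $C_T$ may also depend on $T$. Altogether,
$$E_n\le C_T\delta+C\sum_{m<n}\alpha_mE_m\qquad(n\le n_0),$$
and Grönwall's inequality yields $E_{n_0}\le C_T\delta$.

Both functionals in the definition of closeness are Lipschitz in the average displacement of the heads; for $L$ this follows from (1). Their values at the empirical law of the $\bar u_i^{n_0}$ differ from those at $\bar\mu_{n_0}$ by at most $C/\sqrt N$ in mean, by independence, (7) and (15).

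By Markov's inequality, $\mu_{n_0}$ is $\delta_1$-close with probability at least $1-C_T\delta/\delta_1$. This exceeds $1-\varepsilon/2$ for small $\delta$. Applying the previous step from time $n_0$ proves part 2. ∎
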